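# Sparse Matrix Identification at the Optimal Rate from at Least Polylogarithmically Many Test Vectors

Claude

*Autonomous unpublished manuscript*

*An $n\times n$ matrix composed of $k$ time-frequency shifts is to be identified from its action on $r$ random unimodular test vectors. For $C\log^5 n\le r<n$ we show that, with high probability, Basis Pursuit stably recovers all such matrices provided $k\le c\,rn/\log(en/r)$. By a known lower bound, no choice of $r$ test vectors improves this guarantee by more than a constant factor. The same holds for every orthogonal basis of unitary matrices.*

## 1. Introduction

A communication channel or a radar scene is explored by sending known signals and recording the responses. An arbitrary $n\times n$ matrix requires $n$ test signals. Far fewer suffice if the matrix is a short linear combination of matrices from a known dictionary, such as the time-frequency shifts that model delay and Doppler effects. We ask how many terms Basis Pursuit can identify from $r$ test signals.

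Pfander, Rauhut and Tanner [15, Section 6] considered this question for time-frequency shifts and random unimodular test vectors. For even $n$, they showed that all matrices with up to about $\sqrt{rn/\log n}$ terms are recovered, so their worst case guarantee grows like $\sqrt r$. Their guarantee that is linear in $r$ requires random supports and phases. Later work on the restricted isometry property [8, 13] raised the worst case guarantee to the order $rn/\log^4 n$.

We determine the exact order when $C\log^5 n\le r<n$: it is $rn/\log(en/r)$. In this range the $rn$ observed numbers are, up to constants, as useful as $rn$ unstructured Gaussian measurements. In particular, a fixed fraction of $n$ test vectors identifies every matrix that uses a sufficiently small fixed fraction of all $n^2$ shifts. Our results do not cover smaller $r$, such as a single test vector.

Section 2 states the results and relates them to earlier work. Section 3 collects tools. Sections 4 and 5 contain the two main estimates, and Section 6 combines them.

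## 2. Main results and context

Throughout, $n\ge2$ and logarithms are natural. The letters $C,c$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

**Definition 2.1.** A *unitary dictionary* is a family of unitary matrices $\Psi_1,\dots,\Psi_N\in\mathbb C^{n\times n}$ with $\operatorname{tr}(\Psi_i^*\Psi_j)=0$ for $i\ne j$. For $x\in\mathbb C^N$ we write $\Gamma_x=\sum_jx_j\Psi_j$.

Necessarily $N\le n^2$. Test vectors $h_1,\dots,h_r\in\mathbb C^n$ define a matrix $A\in\mathbb C^{rn\times N}$ by
$$Ax=r^{-1/2}(\Gamma_xh_1,\dots,\Gamma_xh_r).$$
Given data $y$ with $\|y-Ax\|_2\le\epsilon$, Basis Pursuit solves
$$\min\|x'\|_1\quad\text{subject to}\quad\|Ax'-y\|_2\le\epsilon .\tag{1}$$
It *recovers* $x$ if $x$ is the unique solution for $\epsilon=0$.

By *random test vectors* we mean the columns of $n^{-1/2}H$, where the entries of $H\in\mathbb C^{n\times r}$ are independent and uniform on the unit circle, as in [15]. All statements and proofs also apply to Rademacher entries and to real or complex Gaussian entries of mean zero and variance one.

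### 2.1 Dictionaries of unitary matrices

**Theorem 2.2.** Let $\Psi_1,\dots,\Psi_N$ be a unitary dictionary and let $rn<N$.

(a) Choose $r\ge C\log^5n$ random test vectors, and suppose
$$1\le k\le c\,\frac{rn}{\log(eN/(rn))}.$$
With probability at least $1-e^{-cr}$, for all $x\in\mathbb C^N$ and all $y$ with $\|y-Ax\|_2\le\epsilon$, every solution $x^\#$ of (1) satisfies
$$\|x-x^\#\|_2\lesssim\epsilon+k^{-1/2}\min_{\|z\|_0\le k}\|x-z\|_1 .$$
In particular, all $k$-sparse $x$ are recovered.

(b) For any $r$ test vectors, recovery of all $k$-sparse $x$ by Basis Pursuit implies $k\lesssim rn/\log(eN/(rn))$.

Part (b) follows directly from a lower bound of Foucart, Pajor, Rauhut and Ullrich [9]. Our contribution is part (a). It rests on a restricted isometry estimate for the set
$$T_k=\{x\in\mathbb C^N:\ \|x\|_2=1,\ \|x\|_1\le\sqrt k\},$$
which contains all $k$-sparse unit vectors.

**Theorem 2.3.** Let $0<\delta<1$ and $r\ge C\delta^{-6}\log^5n$. Consider a unitary dictionary with $N\ge rn$ elements and $r$ random test vectors. If $1\le k\le N$ and
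$$k\log(eN/k)\le c\,\delta^6rn,\tag{2}$$
then with probability at least $1-e^{-c\delta^4r}$,
$$\big|\,\|Ax\|_2^2-1\big|\le\delta\qquad\text{for all }x\in T_k.$$

The closest earlier result that we know is due to Eftekhari, Yap, Rozell and Wakin [8, Theorem 2]. The map $\Gamma\mapsto\Gamma H$ is a repeated block diagonal matrix in their terminology, and a unitary basis, once normalized, has block-coherence one. For real subgaussian $H$, they obtain the restricted isometry property when $rn\ge C\delta^{-2}k\log^2k\log^2N$. For fixed $\delta$ and $r$ as above, (2) replaces these four logarithms by $\log(eN/k)$. Our dependence on $\delta$ is worse than theirs.

Not every structured ensemble admits such a bound. Randomly subsampled Hadamard matrices need an additional factor $\log k$ in a wide range of sparsities [4].

### 2.2 The dictionary of time-frequency shift matrices

The $n^2$ time-frequency shifts $h\mapsto(e^{2\pi i\ell q/n}h_{q+p})_{q\in\mathbb Z_n}$, with $\ell,p\in\mathbb Z_n$, form a unitary dictionary.

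**Corollary 2.4.** Let $C\log^5n\le r<n$. For the time-frequency shifts, or any unitary dictionary with $N=n^2$, the following hold for random test vectors with probability at least $1-e^{-cr}$.

(a) The largest $k$ for which Basis Pursuit recovers all $k$-sparse $x$ lies between two absolute constant multiples of $rn/\log(en/r)$.

(b) If $\Gamma_xh_1=\dots=\Gamma_xh_r=0$, then
$$\|x\|_2\lesssim\sqrt{\frac{\log(en/r)}{rn}}\;\|x\|_1 .$$

Part (b) is the bound of Kashin [12] and Garnaev and Gluskin [11], attained here by a left ideal of the matrix algebra.

For comparison, one random test vector recovers any *fixed* combination of $cn/\log n$ shifts with high probability [14]. Uniform results for one test vector were proved in [16] and improved by Krahmer, Mendelson and Rauhut [13] to the condition $n\ge Ck\log^2k\log^2n$.

**Remark 2.5.** The proof approximates $\Gamma_x$ in operator norm at all dyadic scales and has to avoid paying a logarithm at each scale. Section 4 shows that the costs of the scales telescope. Section 5 controls the interaction between scales.

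Several ingredients come from elsewhere. Sampling from the coefficients is Maurey's method, used for restricted isometries in [13, 18]. Chaining with mutual information appears in [1], and an entropy method for Fourier sampling appears in [6]. The potential in Section 5 is modeled on Talagrand's growth functionals [19] and the penalized Gaussian suprema of [7]. We recall the comparison of a least squares estimator with a posterior mean from a Bayesian proof of the majorizing measure theorem, which we attribute from memory to Zadik. The stabilization step in Section 5 is a form of correlation rounding [17].

## 3. Tools in probability and information theory

Matrices carry the real inner product $\langle B,B'\rangle=\operatorname{Re}\operatorname{tr}(B^*B')$, the Frobenius norm $\|\cdot\|$, and the operator norm $\|\cdot\|_{\rm op}$. A *standard Gaussian matrix* is a standard Gaussian vector in $\mathbb C^{n\times r}\cong\mathbb R^{2rn}$.

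### 3.1 Concentration

Let $\mathbb P_0$ be the law of $H$ and $\mathbb E_0$ the corresponding expectation. Independence of the entries gives
$$\mathbb E_0\exp\langle B,H\rangle\le\exp(\|B\|^2/2).\tag{3}$$
If $B\in\mathbb C^{n\times n}$ and $\|B\|_{\rm op}\le\beta$, then $H\mapsto\|BH\|$ is convex and $\beta$-Lipschitz, with second moment $r\|B\|^2$. Talagrand's inequality, or Gaussian concentration [20, Section 2.1], therefore yields
$$\mathbb E_0\exp\Big(c\beta^{-2}\big(\|BH\|-\sqrt r\|B\|\big)^2\Big)\le2.\tag{4}$$

**Theorem 3.1** (Tropp [21]; Brailovskaya, van Handel [5]). Let $Y$ be a sum of independent centered $n\times n$ random matrices, each of operator norm at most $2$. Suppose that $\|\mathbb EYY^*\|_{\rm op}$ and $\|\mathbb EY^*Y\|_{\rm op}$ are at most $\sigma^2$, and that $\mathbb E|\operatorname{tr}(B^*Y)|^2\le v^2\|B\|^2$ for all $B$. Then
$$\mathbb E\|Y\|_{\rm op}\lesssim\sigma\sqrt{\log n}+\log n,\tag{5}$$
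$$\mathbb E\|Y\|_{\rm op}\lesssim\sigma+(v\sigma)^{1/2}\log^{3/4}n+\sigma^{2/3}\log^{2/3}n+\log n.\tag{6}$$

Here (5) is the matrix Bernstein inequality. Estimate (6) is the sharp matrix concentration theorem of [5, Section 2.3.2], which builds on [3]. We have applied it to the self-adjoint dilation of $Y$ and bounded the norm of the free model by $2\sigma$.

### 3.2 Information

We write $\operatorname{Ent}$ for Shannon entropy, $I$ for mutual information, and $D(\cdot\|\cdot)$ for relative entropy. We also put
$$\operatorname{mse}(\xi\mid F)=\mathbb E\|\xi-\mathbb E[\xi\mid F]\|^2 .$$

The Donsker–Varadhan inequality states that $\mathbb E_P\varphi\le D(P\|Q)+\log\mathbb E_Qe^\varphi$. Suppose that $H$ has the law $\mathbb P_0$ conditioned on an event of probability $e^{-\eta}$, and that $F$ is any random variable. Taking $Q=\operatorname{law}(F)\otimes\mathbb P_0$ gives
$$\mathbb E\varphi(F,H)\le I(F;H)+\eta\qquad\text{whenever }\ \mathbb E_0e^{\varphi(f,H)}\le1\ \text{ for all }f.\tag{7}$$

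**Lemma 3.2.** Let $\Omega$ be a random variable and $\xi$ a bounded function of $\Omega$ with values in $\mathbb R^d$. Let $z\in\mathbb R^d$ be a random vector whose conditional density given $\Omega$, relative to the standard Gaussian measure $\gamma$, is at most $M$. Then
$$\mathbb E\langle\xi,z\rangle\le2\big(\mathbb E\|\xi\|^2\;I(z;\Omega)\big)^{1/2}+2\big(\mathbb E\|\mathbb E[\xi\mid z]\|^2\,\log M\big)^{1/2}.$$

*Proof.* Let $f_\Omega$ be the conditional density and $\bar f=\mathbb Ef_\Omega$. Put $z_\tau=e^{-\tau}z+\sqrt{1-e^{-2\tau}}\,g$ with an independent standard Gaussian $g$. Its conditional density is $P_\tau f_\Omega$, where $P_\tau$ is the Ornstein–Uhlenbeck semigroup. Define
$$\psi_\tau=\nabla\log P_\tau f_\Omega(z_\tau),\qquad\bar\psi_\tau=\nabla\log P_\tau\bar f(z_\tau)=\mathbb E[\psi_\tau\mid z_\tau].$$
De Bruijn's identity [2, Section 5.2] states that, for a bounded density $f$,
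$$\int f\log f\,d\gamma=\int_0^\infty\!\!\int\frac{\|\nabla P_\tau f\|^2}{P_\tau f}\,d\gamma\,d\tau .$$
Applied to $\bar f$ and to $f_\Omega$, it gives
$$\int_0^\infty\mathbb E\|\bar\psi_\tau\|^2d\tau\le\log M,\qquad\int_0^\infty\mathbb E\|\psi_\tau-\bar\psi_\tau\|^2d\tau=I(z;\Omega).$$
Gaussian integration by parts shows that $\mathbb E[\psi_\tau\mid\Omega]=e^{-\tau}\mathbb E[z\mid\Omega]$. Since $\bar\psi_\tau$ is a function of $(z,g)$,
$$e^{-\tau}\mathbb E\langle\xi,z\rangle=\mathbb E\langle\xi,\psi_\tau-\bar\psi_\tau\rangle+\mathbb E\langle\mathbb E[\xi\mid z],\bar\psi_\tau\rangle .$$
Integrate over $0<\tau<1$, apply Cauchy–Schwarz, and use $1-e^{-1}>1/2$. ∎

## 4. Approximation in operator norm

In Sections 4 and 5 we fix a unitary dictionary and assume
$$n\log^4n\le k\le N.\tag{8}$$

### 4.1 Sampling from the coefficients

Put $M=4N$. For $\lambda=(j,\omega)\in\{1,\dots,N\}\times\{\pm1,\pm i\}$, let $U_\lambda=\omega\Psi_j$. For a probability vector $q$ on these $M$ indices, define
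$$G_q=\sum_\lambda q_\lambda U_\lambda,\qquad D(q)=\sum_\lambda q_\lambda\log(Mq_\lambda).$$

We associate a probability vector $p$ with each $x\in T_k$. Splitting real and imaginary parts into positive and negative parts gives $x_j=\sum_\omega\omega a_{j\omega}$, with $a\ge0$, $\|a\|_2=1$ and $\|a\|_1\le\sqrt{2k}$. Let $p$ be $a/\sqrt{2k}$ plus the constant vector that makes the total mass one. Constant vectors contribute nothing to $G_p$, and $\|p\|_2\le(2k)^{-1/2}+M^{-1/2}$. Hence
$$G:=G_p=\frac{\Gamma_x}{\sqrt{2k}},\qquad\|G\|^2=\frac n{2k},\qquad\|p\|_2^2\le\frac2k .$$
Jensen's inequality gives
$$D(p)\le\log(M\|p\|_2^2)\le\kappa:=\log(8N/k).$$

**Lemma 4.1.** If $m\ge k/n$ and $\lambda_1,\dots,\lambda_m$ are independent with law $p$, then
$$\mathbb E\Big\|\frac1m\sum_{a=1}^mU_{\lambda_a}-G\Big\|_{\rm op}\lesssim m^{-1/2}.$$

*Proof.* Call $\lambda$ heavy if $p_\lambda>(\log n)/k$, and light otherwise. Split $\sum_a(U_{\lambda_a}-G)$ into the centered sums of $U_{\lambda_a}\mathbf 1\{\lambda_a\text{ heavy}\}$ and of $U_{\lambda_a}\mathbf 1\{\lambda_a\text{ light}\}$.

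The heavy indices have total mass at most $2/\log n$. Thus (5), with $\sigma^2=2m/\log n$, bounds the expected norm of the first sum by $C(\sqrt m+\log n)$.

For the second sum take $\sigma^2=m$. Orthogonality gives $\sum_\lambda|\operatorname{tr}(B^*U_\lambda)|^2\le4n\|B\|^2$, so we may take
$$v^2=\frac{4mn\log n}{k}\le\frac{4m}{\log^3n}.$$
As $m\ge\log^4n$, every term in (6) is at most $C\sqrt m$. ∎

### 4.2 The total cost of all scales

Set $m_j=4^j\lceil k/n\rceil$ and $u_j=C_1m_j^{-1/2}$ for $j\ge0$. By Lemma 4.1 and Markov's inequality, we can fix the absolute constant $C_1\ge1$ so that the mean of $m_j$ samples is within $u_j/3$ of $G$ in operator norm with probability at least $3/4$. Note that
$$u_j=2^{-j}u_0,\qquad\|G\|_{\rm op}\le u_0\lesssim\sqrt{n/k},\qquad u_0\log M\lesssim1.\tag{9}$$

**Proposition 4.2.** Let $x$ be a random element of $T_k$ with finitely many values. There are matrices $\widehat G_j$, $j\ge0$, which are functions of $x$ and satisfy
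$$\|G-\widehat G_j\|_{\rm op}\le u_j,\qquad\sum_{j\ge0}u_j^2\operatorname{Ent}(\widehat G_j)\lesssim\kappa .$$

*Proof.* Given $x$, draw $\lambda_1,\lambda_2,\dots$ independently from $p$. Put $e(m)=\operatorname{Ent}(\lambda_1,\dots,\lambda_m)/m$. Conditioning on $x$ does not increase entropy, so $\log M-\kappa\le e(m)\le\log M$. The mutual information between the first $m$ samples and the next $m$ samples is
$$I_m=2m\big(e(m)-e(2m)\big)\ge0.$$
Telescoping over $m=m_0,2m_0,4m_0,\dots$ yields
$$\sum_jI_{m_j}/m_j\le2\kappa.\tag{10}$$

Fix $j$ and write $m=m_j$, $u=u_j$. Let $W,W'$ be the means of the $U_{\lambda_a}$ over these two batches, and let $\nu$ be their common law. Denote closed operator norm balls by $\mathcal B$, and put $\alpha(x)=\nu(\mathcal B(G,u))>0$. Consider the nonnegative function
$$\varphi(W,W')=\log\Big(1+\frac{\mathbf 1\{W'\in\mathcal B(W,2u/3)\}}{\nu(\mathcal B(W,2u/3))}\Big).$$
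The integral of $e^\varphi$ against $\nu\otimes\nu$ is $2$. Donsker–Varadhan therefore gives $\mathbb E\varphi\le I_m+\log2$.

Given $x$, both $W$ and $W'$ lie in $\mathcal B(G,u/3)$ with probability at least $1/2$. In that case $W'\in\mathcal B(W,2u/3)\subset\mathcal B(G,u)$, so $\varphi\ge\log(1/\alpha(x))$. Consequently
$$\mathbb E\log(1/\alpha(x))\le2(I_m+1).$$

Now draw a list $W_1,W_2,\dots$ of independent samples from $\nu$, independently of $x$. Let $J$ be the first index with $W_J\in\mathcal B(G,u)$. Then $\mathbb E[J\mid x]=1/\alpha(x)$. By Jensen's inequality, we can fix a list for which $J$ is a finite function of $x$ with $\mathbb E\log J\le2(I_m+1)$.

Put $\widehat G_j=W_J$. Comparison with the distribution $6/(\pi^2l^2)$ on the positive integers gives
$$\operatorname{Ent}(\widehat G_j)\le2\,\mathbb E\log J+\log(\pi^2/6)\lesssim I_{m_j}+1.$$
Multiply by $u_j^2$, sum over $j$, and use (10). ∎

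## 5. Interaction between scales

We will need to estimate $\langle X,GH\rangle$ when both $G$ and $X$ depend on $H$. The next proposition reveals information about $G$ and $X$ in stages. The approximations $\widehat G_j$ alone bound each term of the first sum in (11) by one. At a small additional cost in information, the whole sum is bounded.

**Proposition 5.1.** Let $\zeta=(x,X)$ be a random variable with finitely many values, where $x\in T_k$, $X\in\mathbb C^{n\times r}$ and $\|X\|\le1$. Let $S_0,S_1,\dots$ be functions of $\zeta$. Assume that each $S_j$ determines its predecessors and a matrix $\widehat G_j$ with $\|G-\widehat G_j\|_{\rm op}\le u_j$.

Then there are random variables $F_0,F_1,\dots$, generated from $\zeta$ and independent randomness, such that each $F_j$ determines its predecessors and $S_j$, and the martingale $X_j=\mathbb E[X\mid F_j]$ satisfies
$$\sum_j\frac{\operatorname{mse}(G^*X_j\mid F_j)}{u_j^2}\lesssim1,\qquad\sum_ju_j^2I(\zeta;F_j)\lesssim\kappa+\sum_ju_j^2\operatorname{Ent}(S_j).\tag{11}$$

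The proof occupies the rest of this section. We abbreviate
$$t=\sqrt\kappa\ge1,\qquad s_j=t/u_j^2,\qquad\mu_j=\operatorname{mse}(G^*X_j\mid F_j),$$
$$\Delta_j=X_{j+1}-X_j,\qquad d_j=\mathbb E\|\Delta_j\|^2 .$$
Then $s_{j+1}=4s_j$ and $\sum_jd_j\le1$.

### 5.1 Construction of the variables $F_j$

Call $F$ *$j$-stable* if every random vector $\Theta$ generated from $(\zeta,F)$ and independent randomness, with $I(\zeta;\Theta\mid F)\le\log M$, satisfies
$$\mathbb E\big\|\mathbb E[X\mid F,\Theta]-\mathbb E[X\mid F]\big\|^2\le2^{-j}/\log M .$$
Any $F$ can be made $j$-stable by repeatedly adjoining a $\Theta$ that violates this condition. Each step increases $\mathbb E\|\mathbb E[X\mid F]\|^2\le1$ by more than $2^{-j}/\log M$. The procedure therefore stops, having increased $I(\zeta;F)$ by at most $2^j\log^2M$.

Let $F_0$ be obtained by making $S_0$ $0$-stable. Given $F_j$, form the noisy observation
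$$O_j=4s_jG^*X_j+Z_j,$$
where $Z_j$ is a new independent standard Gaussian matrix. Let $F_{j+1}$ be obtained by making $(F_j,O_j,S_{j+1})$ $(j+1)$-stable.

The Gaussian channel bound gives $I(\zeta;O_j\mid F_j)\le\frac12(4s_j)^2\mu_j$. By the chain rule,
$$I(\zeta;F_j)\le\operatorname{Ent}(S_j)+8\sum_{i<j}s_i^2\mu_i+2^{j+1}\log^2M.$$
Since $u_i^2s_i^2=\kappa/u_i^2$ and $u_0\log M\lesssim1$, the second estimate in (11) follows from the first. It remains to prove
$$\sum_js_j\mu_j\lesssim t.\tag{12}$$

### 5.2 A Gaussian potential

Let $\mathcal C_j$ be the set of probability vectors $q$ with $\|G_q-\widehat G_i\|_{\rm op}\le u_i$ for all $i\le j$. These sets are compact, convex and decreasing. Each contains $p$, and $\mathcal C_j$ is determined by $F_j$.

Let $Z$ be a standard Gaussian matrix independent of everything above. For $s>0$ and a bounded matrix $Y$ determined by $F_{j+1}$, define
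$$V_j(Y,s)=\mathbb E\max_{q\in\mathcal C_j}\Big[\langle Y,G_qZ\rangle-s\|(G_q-G)^*X_j\|^2-\frac{D(q)}t\Big],$$
and put $a_j=V_j(X_j,s_j)$. The maximizer is unique because $D$ is strictly convex. The function $V_j$ is convex in $Y$.

Choosing $q=p$ shows that $a_j\ge-\kappa/t=-t$. Dropping the quadratic term and the constraint, and using the Gibbs variational formula, gives
$$a_0\le\frac1t\,\mathbb E\log\Big(\frac1M\sum_\lambda e^{t\langle X_0,U_\lambda Z\rangle}\Big)\le\frac t2 .$$
We compare $a_{j+1}$ with $a_j$ in three steps.

*Step 1: changing the quadratic term.* For $q\in\mathcal C_{j+1}$ we have $\|G_q-G\|_{\rm op}\le2u_{j+1}$, so
$$\|(G_q-G)^*X_{j+1}\|^2\ge\tfrac12\|(G_q-G)^*X_j\|^2-4u_{j+1}^2\|\Delta_j\|^2 .$$
Together with $\mathcal C_{j+1}\subset\mathcal C_j$, this gives
$$a_{j+1}\le V_j(X_{j+1},2s_j)+4td_j.\tag{13}$$

*Step 2: changing the linear term.* Let $q$ be the maximizer in $V_j(X_j+32\Delta_j,2s_j)$. It is a function of $Z$ and $\Omega=(\zeta,F_{j+1})$. Given these, draw $\lambda$ from $q$, and put
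$$z=U_\lambda Z,\qquad\bar q=\mathbb E[q\mid F_j,Z]\in\mathcal C_j,$$
$$\iota=\mathbb ED(q)-\mathbb ED(\bar q)=I(\lambda;\Omega\mid F_j,Z).$$
Let $\bar G=\mathbb E[G\mid F_j]=\mathbb E[G\mid F_j,Z]$. Jensen's inequality and orthogonality give
$$\mathbb E\|(G_q-G)^*X_j\|^2\ge\mathbb E\|(G_{\bar q}-\bar G)^*X_j\|^2=\mathbb E\|(G_{\bar q}-G)^*X_j\|^2-\mu_j .$$
Moreover, $\mathbb E\langle X_j,G_qZ\rangle=\mathbb E\langle X_j,G_{\bar q}Z\rangle$. Using $\bar q$ as a competitor in $V_j(X_j,2s_j)$, we obtain
$$V_j(X_j+32\Delta_j,2s_j)\le V_j(X_j,2s_j)+2s_j\mu_j+32\,\mathbb E\langle\Delta_j,z\rangle-\iota/t .$$
By convexity in the first argument,
$$V_j(X_{j+1},2s_j)\le V_j(X_j,2s_j)+\frac{s_j\mu_j}{16}+\mathbb E\langle\Delta_j,z\rangle-\frac\iota{32t}.\tag{14}$$

To estimate $\mathbb E\langle\Delta_j,z\rangle$ we check three facts.

- Each of the $M$ matrices $U_\lambda Z$, with $\lambda$ fixed, is standard Gaussian and independent of $\Omega$. Since $z$ equals one of them, its conditional density given $\Omega$, relative to $\gamma$, is at most $M$.
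- Independence of $Z$ gives $I(z;\Omega\mid F_j)\le I(\lambda,Z;\Omega\mid F_j)=\iota$.
- We have $\mathbb E\|\mathbb E[\Delta_j\mid F_j,z]\|^2\le2^{-j}/\log M$.

For the third fact, draw $z'$ from the conditional law of $z$ given $F_{j+1}$, conditionally independently of $\zeta$. The density bound gives
$$I(\zeta;z'\mid F_j)\le I(F_{j+1};z'\mid F_j)\le\log M.$$
Also $\mathbb E[X\mid F_j,z']-X_j=\mathbb E[\Delta_j\mid F_j,z']$, and this has the same law as $\mathbb E[\Delta_j\mid F_j,z]$. The claim now follows from the $j$-stability of $F_j$.

Apply Lemma 3.2 conditionally on $F_j$ and average, using Cauchy–Schwarz. This yields
$$\mathbb E\langle\Delta_j,z\rangle\le2\sqrt{d_j\iota}+2^{1-j/2}\le32td_j+\frac\iota{32t}+2^{1-j/2}.$$
The terms containing $\iota$ cancel in (14), leaving
$$V_j(X_{j+1},2s_j)\le V_j(X_j,2s_j)+\frac{s_j\mu_j}{16}+32td_j+2^{1-j/2}.\tag{15}$$

*Step 3: the decrease of the potential.* Let $\hat q$ be the maximizer in $V_j(X_j,2s_j)$. Using it as a competitor in $a_j$ gives
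$$a_j\ge V_j(X_j,2s_j)+s_j\mathbb E\|(G_{\hat q}-G)^*X_j\|^2 .$$
Expanding the square in the objective shows that $\hat q$ depends only on $F_j$ and $Z+4s_jG^*X_j$. Jointly with $(\zeta,F_j)$, the latter has the same law as $O_j$. Since $F_{j+1}$ determines $(F_j,O_j)$, and conditional means minimize squared error,
$$\mathbb E\|(G_{\hat q}-G)^*X_j\|^2\ge\operatorname{mse}(G^*X_j\mid F_{j+1}).$$
The matrix $\widehat G_{j+1}^*\Delta_j$ is determined by $F_{j+1}$ and lies within $u_{j+1}\|\Delta_j\|$ of $G^*\Delta_j$. Thus
$$\mu_{j+1}\le2\operatorname{mse}(G^*X_j\mid F_{j+1})+2u_{j+1}^2d_j .$$
The last three displays give
$$V_j(X_j,2s_j)\le a_j-\frac{s_{j+1}\mu_{j+1}}8+td_j.\tag{16}$$

*Conclusion.* Combining (13), (15) and (16),
$$\frac{s_{j+1}\mu_{j+1}}8-\frac{s_j\mu_j}{16}\le a_j-a_{j+1}+37td_j+2^{1-j/2}.$$
Sum over any initial range of $j$. We have $a_0\le t/2$, $a_j\ge-t$ and $\sum_jd_j\le1$. Also $s_0\mu_0\le t$, because $\|(G-\widehat G_0)^*X_0\|\le u_0$. This proves (12) and Proposition 5.1. ∎

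## 6. Proofs of the main results

### 6.1 Proof of Theorem 2.3

The sets $T_k$ increase with $k$, so we may take the largest integer $k\le N$ satisfying (2). As $rn\le N\le n^2$,
$$k\ge\Big\lfloor\frac{c\delta^6rn}{\log(eN)}\Big\rfloor\ge n\log^4n,$$
provided $C$ is large enough in terms of $c$. Thus (8) holds.

Fix a finite subset of $T_k$. Let $\mathcal E$ be the event that $|\|Ax\|_2^2-1|>\delta$ for some $x$ in this subset. By exhausting a countable dense subset of $T_k$, it suffices to prove $\mathbb P_0(\mathcal E)\le e^{-c\delta^4r}$.

Assume $\mathbb P_0(\mathcal E)=e^{-\eta}>0$. From now on, $H$ has the law $\mathbb P_0$ conditioned on $\mathcal E$, and $x=x(H)$ is the first violating vector in the subset. Put
$$\varrho=\sqrt r\,\|G\|=\sqrt{rn/(2k)}.$$
Since $\|Ax\|_2=\|GH\|/\varrho$, we always have
$$\big|\,\|GH\|-\varrho\,\big|\ge\delta\varrho/3.\tag{17}$$
We show that this forces $\eta$ to be large.

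*Step 1: decomposition by singular values.* Take the matrices $\widehat G_j$ of Proposition 4.2. Let $L=2^w$, where the positive integer $w$ is chosen below.

Let $\Pi_j$ be the orthogonal projection onto the span of the left singular vectors of $\widehat G_i$ with singular value greater than $2Lu_i$, over all $i\le j$. Set $\Pi_{-1}=0$, $u_{-1}=2u_0$, and
$$Q_j=\Pi_j-\Pi_{j-1},\qquad\rho_j=\operatorname{rank}Q_j .$$
The $Q_j$ are mutually orthogonal projections, and only finitely many are nonzero.

By Weyl's inequality, $\rho_j$ is at most the number of singular values of $G$ exceeding $Lu_j$. Summing a geometric series for each singular value gives
$$\sum_ju_j^2\rho_j\le\tfrac43\|G\|^2/L^2.\tag{18}$$
By construction and (9), $\|(\mathrm{Id}-\Pi_j)G\|_{\rm op}\le3Lu_j$ for $j\ge-1$. In particular, $G=\sum_jQ_jG$. Define
$$B_j=Q_j\widehat G_j,\qquad G'=\sum_jB_j,\qquad R=G-G'=\sum_jQ_j(G-\widehat G_j).$$
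These satisfy
$$\|B_j\|_{\rm op}\le7Lu_j,\qquad\sqrt r\,\|R\|\le2\varrho/L,\qquad\|(\mathrm{Id}-\Pi_j)R\|_{\rm op}\le u_j,\tag{19}$$
where the last bound also holds for $j=-1$.

*Step 2: the main part.* The $B_j$ have orthogonal ranges, so
$$\big(\|G'H\|-\sqrt r\|G'\|\big)^2\le\sum_j\big(\|B_jH\|-\sqrt r\|B_j\|\big)^2 .$$
Each $B_j$ is determined by $(\widehat G_0,\dots,\widehat G_j)$. By (4), (7) and (19), the $j$-th term has expectation at most
$$CL^2u_j^2\Big(1+\eta+\sum_{i\le j}\operatorname{Ent}(\widehat G_i)\Big).$$
Proposition 4.2 now gives
$$\mathbb E\big|\,\|G'H\|-\sqrt r\|G'\|\,\big|\lesssim L\big(\sqrt\kappa+u_0\sqrt\eta\big).\tag{20}$$

*Step 3: discretizing the direction of $RH$.* If $RH=0$, put $X=0$. Otherwise write $RH/\|RH\|=\sum_j\alpha_jE_j$, where $\alpha_j>0$, $\|E_j\|=1$ and $Q_jE_j=E_j$, omitting zero terms.

The unit sphere of the space $\{E:Q_jE=E\}$ has a $1/2$-net with at most $5^{2r\rho_j}$ points. Fix one such net for each value of $Q_j$. Replace $E_j$ by a nearest net point, round $\alpha_j$ down to a multiple of $2^{-j-3}$, and call the resulting sum $X$. Its distance from $RH/\|RH\|$ is at most
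$$\tfrac12+\Big(\sum_j4^{-j-3}\Big)^{1/2}<\tfrac23 .$$
Hence
$$\|X\|\le1,\qquad\|RH\|\le3\langle R^*X,H\rangle.\tag{21}$$

The variable $\zeta=(x,X)$ takes finitely many values. Apply Proposition 5.1 with
$$S_j=(\widehat G_0,\dots,\widehat G_{j+2w},\,\Pi_jX),$$
taking the auxiliary randomness independent of $H$. Given $Q_i$, the matrix $Q_iX$ has at most $(2^{i+3}+1)5^{2r\rho_i}$ values. Therefore
$$\operatorname{Ent}(S_j)\le\sum_{i\le j+2w}\operatorname{Ent}(\widehat G_i)+C\sum_{i\le j}(r\,\mathbb E\rho_i+i+1).$$
Data processing gives $I(F_j;H)\le I(\zeta;F_j)$. From (11), (18) and Proposition 4.2 we conclude that
$$\sum_ju_j^2I(F_j;H)\lesssim L^4\kappa+\varrho^2/L^2.\tag{22}$$

*Step 4: predicting $b=R^*X$.* We claim that
$$\sum_j\operatorname{mse}(b\mid F_j)/u_j^2\lesssim1.\tag{23}$$
Write
$$b=G^*X_j-\sum_{i\le j+2w}B_i^*X_j+R^*(X-X_j)-\sum_{l>2w}B_{j+l}^*X_j .$$
The first term is controlled by (11). The second is determined by $F_j$. We bound the other two, divided by $u_j$, in the norm $|||(Y_j)|||=(\sum_j\mathbb E\|Y_j\|^2)^{1/2}$.

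Both $\Pi_i$ and $\Pi_iX$ are determined by $F_i$. Hence $\Pi_iX_l=\Pi_iX$ for $l\ge i$, and so $\Pi_i\Delta_i=0$. Also $X_j=X$ for all large $j$. By (19),
$$\|R^*(X-X_j)\|/u_j\le\sum_{l\ge0}2^{-l}\|\Delta_{j+l}\|.$$
By Minkowski's inequality, the third term contributes at most $2$.

For the fourth term, (19) gives $\|B_{j+l}^*X_j\|/u_j\le7L\,2^{-l}\|Q_{j+l}X_j\|$. Since $Q_{j+l}X_{j+l}=Q_{j+l}X$,
$$\|Q_{j+l}X_j\|\le\|Q_{j+l}X\|+\|X_{j+l}-X_j\|.$$
For fixed $l$, the two sequences on the right have norms at most $1$ and $\sqrt l$, by orthogonality of the projections and of the martingale differences. The fourth term thus contributes at most
$$7L\sum_{l>2w}2^{-l}(1+\sqrt l)\lesssim L\,2^{-w}=1 .$$
This proves (23).

*Step 5: chaining.* Let $b_j=\mathbb E[b\mid F_j]$ and $b_{-1}=0$. By (23) and $\|b\|\le2u_0$, we have $b_j\to b$ in mean square and
$$\sum_j\mathbb E\|b_j-b_{j-1}\|^2/u_j^2\lesssim1 .$$
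For $\theta>0$, (3) allows us to apply (7) to
$$\varphi(F_j,H)=\frac\theta{u_j^2}\langle b_j-b_{j-1},H\rangle-\frac{\theta^2}{2u_j^4}\|b_j-b_{j-1}\|^2 .$$
Multiplying by $u_j^2/\theta$ and summing gives
$$\mathbb E\langle b,H\rangle\lesssim\theta+\frac1\theta\sum_ju_j^2\big(I(F_j;H)+\eta\big).$$
Optimize over $\theta$ and use (21) and (22). We obtain
$$\mathbb E\|RH\|\lesssim\varrho/L+L^2\sqrt\kappa+u_0\sqrt\eta.\tag{24}$$

*Step 6: conclusion.* By the triangle inequality,
$$\big|\,\|GH\|-\varrho\,\big|\le\|RH\|+\big|\,\|G'H\|-\sqrt r\|G'\|\,\big|+\sqrt r\,\|R\| .$$
Combining this with (17), (19), (20) and (24) gives
$$\delta\varrho\le C_2\big(\varrho/L+L^2\sqrt\kappa+Lu_0\sqrt\eta\big)$$
with an absolute constant $C_2\ge1$.

Choose $L=2^w$ between $3C_2/\delta$ and $6C_2/\delta$. The first term on the right then contributes at most $\delta\varrho/3$. Condition (2) gives $\kappa\le3\log(eN/k)\le6c\delta^6\varrho^2$, so for small $c$ the second term also contributes at most $\delta\varrho/3$. It follows from (9) that
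$$\eta\gtrsim\delta^4\varrho^2/u_0^2\gtrsim\delta^4r .$$
This is the required bound on $\mathbb P_0(\mathcal E)$. ∎

### 6.2 Proof of Theorem 2.2

(a) Let $v=N/(rn)>1$, and suppose $2k\le c'rn/\log(ev)$ with $0<c'<1$. The function $s\mapsto s\log(eN/s)$ increases on $(0,N]$, so
$$2k\log\frac{eN}{2k}\le c'\big(2+\log(1/c')\big)rn .$$
For small $c'$, Theorem 2.3 applies with sparsity $2k$ and $\delta=1/2$. A restricted isometry constant $\delta_{2k}<4/\sqrt{41}$ implies the stated error bound for (1), for complex matrices and vectors [10, Theorem 6.12].

(b) Since $rn<N$, the matrix $A$ has a nonzero null vector with at most $rn+1$ nonzero entries. Recovery of all $k$-sparse vectors therefore forces $2k\le rn$. This settles the case $N\le2rn$. The case $k=1$ is immediate from $N\le n^2$.

Otherwise put $s=\lfloor k/2\rfloor$. By [9, Lemma 2.4], if a real $m\times N$ matrix with $m<N$ allows recovery of all $2s$-sparse vectors by $\ell_1$-minimization, and $s<N/2$, then
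$$m\ge\frac{s\log(N/(4s))}{\log9}.$$
Apply this to the $2rn$ rows of $\operatorname{Re}A$ and $\operatorname{Im}A$. As $4s\le rn$, we obtain $s\log(eN/(rn))\le(2\log9+\frac14)\,rn$. Finally, $k\le3s$. ∎

### 6.3 Proof of Corollary 2.4

Part (a) is Theorem 2.2 with $N=n^2$. For (b), apply Theorem 2.3 with $\delta=1/2$ and $k=\lfloor c\,rn/\log(en/r)\rfloor$. The kernel of $A$ then misses $T_k$, so every nonzero $x$ in the kernel satisfies $\|x\|_1>\sqrt k\,\|x\|_2$. ∎
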